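\documentclass[aps,prx,onecolumn,nofootinbib,amsmath,amssymb,notitlepage]{revtex4-2}
\usepackage{hyperref}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\av}[1]{\overline{#1}}
\newtheorem{theorem}{Theorem}

\begin{document}

\title{Universality classes for purification from a central limit argument}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
De Luca, Liu, Nahum and Zhou used the replica trick to argue that slow purification is
universal, with different scaling functions for products of independent random matrices and for
Born-rule measurements. We give a short proof without replicas, for unitarily invariant timesteps
of large dimension that satisfy a Lyapunov condition implied by their criterion. Invariant
timesteps commute as Markov operators on the spectrum, so Trotter's proof of the central limit
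theorem reduces universality to a second-order Taylor expansion of one step. This gives
convergence in law of the R\'enyi entropies of index $n>1$. For the von Neumann entropy and for
moments we also assume that the Lyapunov ratio is $o(1/\ln\ln d)$ in dimension $d$. This holds in
their invariant examples and cannot be dropped. We then prove their small-time series and their
determinant formula for the Born-rule entropy. Their heuristic extension to spatially local
circuits is not treated.
\end{abstract}

\maketitle

\section{Introduction}

A mixed state that is repeatedly scrambled and partly measured eventually becomes pure. If each
measurement reveals little, this takes many timesteps, and one expects the details of a single
step to be forgotten. De Luca, Liu, Nahum and Zhou~\cite{DLNZ} made this expectation precise by
mapping the dynamics to a gas of kinks between permutations of $N$ replicas, and continuing to
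$N=0$ or $N=1$. Here we obtain their result as a central limit theorem.

A timestep is a random nonzero complex $d\times d$ matrix $m$. We assume throughout that it is
\emph{invariant}: the law of $m^\dag m$ is unchanged by unitary conjugation. After $t$ steps the
maximally mixed state becomes
\begin{equation}
\rho=\frac{MM^\dag}{\tr MM^\dag},\qquad M=m_t\cdots m_1 ,
\end{equation}
with entropies $S_n=(1-n)^{-1}\ln\tr\rho^n$ and $S_1=-\tr\rho\ln\rho$. There are two ways to
sample the steps. For independent random matrices (IRM), the $m_i$ are independent copies of $m$.
For Born's rule (BR), this product law is reweighted in proportion to $\tr MM^\dag$, which is
assumed integrable.

Let $\mathcal P$ be the purity $\tr\rho^2$ after one step, and let $v=\mathcal P-1/d$. The
purification time $q$ and the Lyapunov ratio $\epsilon$ are defined by
\begin{equation}\label{eq:qeps}
1/q=\av v>0,\qquad \epsilon=q\,\av{v^{3/2}} .
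\end{equation}
These are one-step averages, taken with the Born weight in the BR case.

\begin{theorem}[Universality]\label{thm:univ}
Consider a sequence of invariant models, all IRM or all BR, with
\begin{equation}\label{eq:limit}
d\to\infty,\qquad \epsilon\to0,\qquad t/q\to x\in(0,\infty).
\end{equation}
(a) The ordered eigenvalues of $\rho$ and the entropies $S_n$ with real $n>1$ converge jointly in
law. The limit depends only on $x$ and on the choice of IRM or BR.

\noindent
(b) If also $\epsilon\ln\ln d\to0$, the convergence includes $S_1$, and all joint moments of the
entropies converge.
\end{theorem}

The criterion of Ref.~\cite{DLNZ} is that $\av{e^{-2S_3}}\ll\av{e^{-S_2}}\asymp1/q\ll1$ for one
step. It forces $d\to\infty$, and it implies $\epsilon\to0$ because, by Cauchy--Schwarz,
\begin{equation}\label{eq:criterion}
\epsilon^2\le q\,\av{v^2}\le q\,\av{\mathcal P^2}\le q\,\av{e^{-2S_3}} .
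\end{equation}
The condition in (b) does not appear in Ref.~\cite{DLNZ}. It holds for the Ginibre, projective and
random-subset models studied there, and without it both conclusions of (b) can fail
(App.~\ref{app:conditions}).

\begin{theorem}[Scaling functions]\label{thm:scaling}
For real $n\ge1$, write the limiting entropies of Theorem~\ref{thm:univ} as
\begin{equation}\label{eq:smallx}
S_n=-\ln x-\frac1{n-1}\ln\frac{n^{n-2}}{\Gamma(n)}+\Delta_n ,\qquad
S_1=-\ln x+1-\gamma+\Delta_1 ,
\end{equation}
where $\gamma$ is Euler's constant.

\noindent
(a) As $x\to0$, the mean and variance of $\Delta_n$ are $O(x^2)$ in both classes. The classes are
distinct:
\begin{equation}\label{eq:distinct}
\av{S_n}|_{\rm BR}-\av{S_n}|_{\rm IRM}=-\frac{n}{2(n+1)}\,x^2+O(x^3).
\end{equation}
(b) In both classes, the replica series of Ref.~\cite{DLNZ} (recalled in Sec.~\ref{sec:series})
for the mean of $\Delta_1$, and for every moment of $\Delta_n$ with integer $n\ge2$, are asymptotic
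to all orders as $x\to0$.

\noindent
(c) For every $x>0$,
\begin{equation}\label{eq:vN}
\av{S_1}|_{\rm BR}=-\ln\Big(2\sinh\frac x2\Big)+1-\gamma
+\int_0^\infty\frac{G(u,x)-e^{-u}}{u^2}\,\dd u .
\end{equation}
Here $G(u,x)=\lim_{R\to\infty}\det(I_{jk})_{j,k=0}^{R-1}$ and, with $\tilde u=ue^{-x(R-1/2)}$ and
$J$ the Bessel function,
\begin{equation}\label{eq:Ijk}
I_{jk}=e^{-x(j-k)^2/8}\int\frac{\dd w}{\sqrt{2\pi x}}\,e^{-w^2/2x}\,
J_{j-k}\big(2\sqrt{\tilde u}\,e^{w/2+(j+k)x/4}\big).
\end{equation}
\end{theorem}

Theorem~\ref{thm:univ} is the main result. Since any two invariant timesteps commute, the error
made by exchanging one model for another can be moved to the last step, where it acts on an
explicit test function. A Taylor expansion shows that this step depends, to leading order, only
on $\av v$. Comparison with projectors of fixed rank then gives the existence of the limit and its
universality together. No Weingarten calculus, characters, exact solution or analytic continuation
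is used.

The replica treatment has been extended to real matrices in Ref.~\cite{real}, where the
continuation in $N$ is again assumed. Purification by Brownian matrices was solved in
Refs.~\cite{BSC,GLGD}, and we use such a model to evaluate the scaling functions. The critical
regime for Ginibre products was found in Refs.~\cite{ABK,LWW}. The closest rigorous result we know
is that of Ahn~\cite{Ahn}, who proved universality of the largest singular values for $t\asymp d$
through asymptotics of multivariate Bessel functions. He treats several times and non-identical
factors, which we do not. He requires the singular values of each factor to stay away from $0$ and
$\infty$, which excludes projectors and square Ginibre matrices. Assiotis and
Mirsajjadi~\cite{AM} construct the large-dimension limit of the Brownian model from general initial
data. Our comparison argument is due to Trotter~\cite{Trotter}, combined with a lemma of
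Chernoff~\cite{Chernoff}; central limit theorems for invariant walks in fixed dimension are
classical~\cite{KTS}. What we add is that the argument is uniform in $d$ when applied to the
normalized spectrum, together with the tail estimate that entropies require.

\section{Markov description and universality}\label{sec:univ}

In this section we prove Theorem~\ref{thm:univ}. We treat independent matrices in
Secs.~\ref{sec:irm}--\ref{sec:tail}, and deduce the Born-rule case in Sec.~\ref{sec:br}.
Overlines denote averages over independent steps, and $\|\cdot\|_p$ is the corresponding $L^p$
norm. Constants $C$ never depend on $d$ or on the model.

\subsection{Independent matrices: timesteps commute}\label{sec:irm}

Rescaling $m$ does not change $\rho$, so we take $\tr m^\dag m=d$. Define
\begin{equation}
\check\rho=MM^\dag/d,\qquad Z=\tr\check\rho,\qquad\text{so that}\quad\check\rho=Z\rho .
\end{equation}
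The matrix $m\check\rho m^\dag$ has the same spectrum as
$\check\rho^{1/2}m^\dag m\,\check\rho^{1/2}$. By invariance it is almost surely nonzero, and the
spectrum of $\check\rho$ is a Markov chain. The transition operator
\begin{equation}
KF(\check\rho)=\av{F(m\check\rho m^\dag)}
\end{equation}
acts on bounded functions of the spectrum, and is a contraction in the supremum norm $\|\cdot\|$.

Any two such operators $K,K'$ in the same dimension commute, by Gelfand's trick. Multiplying $m$
and $m'$ on both sides by independent Haar unitaries does not change $K$ or $K'$. A matrix whose
law is invariant on both sides has the same law as its adjoint, by the singular value
decomposition. This applies to $m$, $m'$ and $mm'$, so
\begin{equation}
mm'\overset{\rm law}=(mm')^\dag=m'^\dag m^\dag\overset{\rm law}=m'm .
\end{equation}

For commuting contractions,
\begin{equation}\label{eq:trotter}
\|K^tF-K'^{\,t'}F\|\le\|t(K-1)F-t'(K'-1)F\|+\sqrt t\,\|(K-1)F\|+\sqrt{t'}\,\|(K'-1)F\| .
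\end{equation}
To see this, put $A=t(K-1)$ and $A'=t'(K'-1)$. The operator $e^{A}$ is the average of $K^T$ over a
Poisson variable $T$ of mean $t$, and $\|K^TF-K^tF\|\le|T-t|\,\|(K-1)F\|$. Replacing $K^t$ and
$K'^{\,t'}$ by $e^A$ and $e^{A'}$ therefore costs at most the last two terms. The first term comes
from $e^A-e^{A'}=\int_0^1e^{sA}e^{(1-s)A'}(A-A')\,\dd s$, in which both exponentials are
contractions.

\subsection{A single timestep}\label{sec:step}

Write $m^\dag m=1+X$ with $X=d\,UbU^\dag$. Here $U$ is Haar, and $b$ is an independent diagonal
matrix with $\sum_k b_k=0$ and $\sum_k b_k^2=v$. Let $\E_U$ be the average at fixed $b$. Conjugation
acts irreducibly on traceless Hermitian matrices. Hence $\E_UX=0$, and the covariance of $X$ is $v$
times a tensor that depends only on $d$.

We also need two bounds that are uniform in $d$:
\begin{equation}\label{eq:entries}
\E_U|X_{ij}|^4\le Cv^2,\qquad \E_U(1+X_{ii})^{-1/2}\le\sqrt\pi .
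\end{equation}
Represent the squared moduli in a row of $U$ as $\eta_k/\sum_l\eta_l$, with independent exponential
variables $\eta_k$ of mean one. These ratios are independent of $\sum_l\eta_l$. Thus $X_{ii}$ and
$1+X_{ii}$ are the conditional means, given the ratios, of $\sum_kb_k(\eta_k-1)$ and
$\sum_k(b_k+1/d)\eta_k$. The first sum has fourth moment $3v^2+6\sum_kb_k^4\le9v^2$. The second is a
convex combination of the $\eta_k$, and $\eta_k^{-1/2}$ has mean $\sqrt\pi$. Jensen's inequality
now gives Eq.~\eqref{eq:entries} for $i=j$. The case $i\ne j$ follows by polarization, because
$\langle\psi|X|\psi\rangle$ has the same law for every unit vector $\psi$.

Take $\rho$ diagonal. One step changes the spectrum of $Z\rho$ into that of $Z(\rho+\xi)$, where
$\xi=\rho^{1/2}X\rho^{1/2}$. Both $\tr\xi=\sum_i\rho_iX_{ii}$ and
$\tr\xi^2=\sum_{i,j}\rho_i\rho_j|X_{ij}|^2$ are convex combinations, so
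\begin{equation}\label{eq:xi}
\E_U|\xi|^4\le Cv^2,\qquad\text{where}\quad|\xi|=|\tr\xi|+(\tr\xi^2)^{1/2}.
\end{equation}

Our test functions are the finite products
\begin{equation}\label{eq:test}
F(\check\rho)=Z^{i\omega}\prod_j\tr\rho^{n_j},\qquad\omega\in\mathbb R,\quad n_j\in\{2,3,\ldots\}.
\end{equation}
They satisfy $|F|\le1$, and rescaling $\check\rho$ multiplies them by a phase. For integer $n\ge1$,
H\"older's inequality bounds the coefficient of $s^k$ in $\tr(\rho+s\xi)^n$ by $\binom nk|\xi|^k$.
If $|\xi|\le1/2$ and $0\le s\le1$, then also $\tr(\rho+s\xi)\ge1/2$, and so
$|\partial_s^kF(\rho+s\xi)|\le C|\xi|^k$ for $k\le3$. Therefore
\begin{equation}
F(\rho+\xi)=F(\rho)+F'_\rho[\xi]+\tfrac12F''_\rho[\xi,\xi]+O(|\xi|^3),
\end{equation}
with a linear term of size $O(|\xi|)$ and a quadratic term of size $O(|\xi|^2)$. This also holds
for $|\xi|>1/2$, since every term is then $O(|\xi|^3)$.

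Now average. The linear term vanishes, the quadratic term is proportional to $v$, and the remainder
is $O(v^{3/2})$ by Eq.~\eqref{eq:xi}. We obtain
\begin{equation}\label{eq:onestep}
\|q(K-1)F-L_dF\|\le C\epsilon,\qquad\|L_dF\|\le C,
\end{equation}
where the function $L_dF$ is the same for all models of dimension $d$, and $C$ depends only on $F$.
We will not need to compute $L_dF$.

\subsection{The scaling limit}\label{sec:limit}

Fix an integer $r$. We compare the given model with $t'=\lceil xr\rceil$ steps of
$m'=\sqrt{d/r}\,PU$, where $P$ is a projector of rank $r$. This model has $1/q'=1/r-1/d$ and
$\epsilon'=q'^{-1/2}$. For the given model $q\to\infty$, since $q^{-1/2}\le\epsilon$ by Jensen's
inequality. Inserting Eq.~\eqref{eq:onestep} into Eq.~\eqref{eq:trotter} gives, in the limit
\eqref{eq:limit},
\begin{equation}\label{eq:compare}
\limsup\|K^tF-K'^{\,t'}F\|\le Cr^{-1/2},
\end{equation}
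with $C$ depending only on $F$ and $x$.

In the projector model $\check\rho=r^{-t'}gg^\dag$, where $g$ is a product of $t'-1$ independent
$r\times r$ corners $\sqrt d\,PU_iP$. As $d\to\infty$ with $r$ fixed, these corners converge in law
to Gaussian matrices, as one sees by constructing $U_i$ with the Gram--Schmidt process. The average
of $F$ in this model therefore tends to some number $f_r$.

By Eq.~\eqref{eq:compare}, all limit points of $\av{F(\check\rho)}$, for all sequences of models
obeying Eq.~\eqref{eq:limit}, lie within $Cr^{-1/2}$ of $f_r$. Since $r$ is arbitrary, they all
coincide. Thus $\av{F(\check\rho)}$ has a limit that depends only on $F$ and $x$.

To deduce convergence in law we need tightness of $\ln Z$. Each step multiplies $Z$ by
$W=\sum_i\rho_i(1+X_{ii})$, which satisfies $\E_UW=1$, $\E_U(W-1)^4\le Cv^2$ and
$\E_UW^{-1/2}\le\sqrt\pi$. For all $W>0$,
\[
W^{-1/4}\le1-\tfrac14(W-1)+C(W-1)^2W^{-1/4}.
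\]
By Cauchy--Schwarz, $\E_UW^{-1/4}$ and $\E_UW^2$ are both at most $1+Cv$. Hence
\begin{equation}\label{eq:Z}
\av Z=1,\qquad\av{Z^2}\le e^{Ct/q},\qquad\av{Z^{-1/4}}\le e^{Ct/q}.
\end{equation}

The ordered eigenvalues, padded with zeros, lie in the set of sequences
$\rho_1\ge\rho_2\ge\dots\ge0$ with sum at most one. This set is compact under coordinatewise
convergence. The sums $\sum_j\rho_j^n$ with $n>1$ are continuous on it, because $\rho_j\le1/j$.
Those with integer $n\ge2$ separate points, since letting $n\to\infty$ recovers
$\rho_1,\rho_2,\ldots$ in turn. By the Stone--Weierstrass theorem and uniqueness of Fourier
transforms, the averages of the functions \eqref{eq:test} determine a law. Therefore
$(\ln Z,\rho_1,\rho_2,\ldots)$ converges in law to a limit that depends only on $x$.

\subsection{Small eigenvalues and entropies}\label{sec:tail}

It remains to show that the tail $\tau_k=\sum_{j\ge k}\rho_j$ is small. We use the elementary
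symmetric polynomials $e_k$, whose averages are multiplicative, as in finite free
convolution~\cite{MSS}. Indeed, all principal $k\times k$ minors of $1+X$ have the same Haar average
$\theta_k=e_k(1+X)/\binom dk$, so each step multiplies $\av{e_k(\check\rho)}$ by $\av{\theta_k}$.

Initially $k!\,e_k(\check\rho)\le1$. Also $k!\,e_k(\rho)\ge\tau_k^k$, because in a sum over $k$
distinct indices each successive index is barred from at most $k-1$ values. Thus, for
$2\le k\le d$,
\begin{equation}\label{eq:ek}
\av{(Z\tau_k)^k}\le\big(\av{\theta_k}\big)^t,\qquad
\theta_k=\sum_{j=0}^k\frac{\binom kj}{\binom dj}\,d^je_j(b).
\end{equation}

The coefficient of $e_j(b)$ lies between $\binom kj$ and $k^j$, and $e_1(b)=0$, $e_2(b)=-v/2$. The
inequality $|1+z|^2\le e^{2\operatorname{Re}z+|z|^2}$ gives $|\prod_i(1+zb_i)|\le e^{|z|^2v/2}$.
Cauchy's estimate on the circle $|z|=v^{-1/2}$ then gives $|e_j(b)|\le\sqrt e\,v^{j/2}$. Summing
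over $j\ge3$, we find for $k\sqrt v\le1/2$ that
\begin{equation}
\theta_k\le1-k^2v/4+4k^3v^{3/2}.
\end{equation}
This also holds for $k\sqrt v>1/2$: the right side then exceeds one, while $\theta_k\le1$ by
Maclaurin's inequality.

Averaging gives $\av{\theta_k}\le1-k^2/(8q)$ for $k\le k_0=\lfloor1/(32\epsilon)\rfloor$. Hence
$\av{Z\tau_k}\le e^{-kt/(8q)}$ by Eq.~\eqref{eq:ek}. Since $\tau_k\le(Z\tau_k)^{1/5}Z^{-1/5}$,
H\"older's inequality and Eq.~\eqref{eq:Z} give
\begin{equation}\label{eq:tail}
\av{\tau_k}\le e^{Ct/q}\,e^{-kt/(40q)},\qquad2\le k\le k_0 .
\end{equation}
(For $k>d$ this is trivial.) As $k_0\to\infty$, the limiting eigenvalues sum to one almost surely.
For $n>1$, the entropy $S_n$ is continuous at every nonzero sequence. This proves
Theorem~\ref{thm:univ}(a) for IRM.

For part (b), let $T_k=-\sum_{j\ge k}\rho_j\ln\rho_j$. The inequality $-y\ln y\le2y\ln j+j^{-2}$
gives, for $2\le k\le k_0$,
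\begin{equation}
T_k\le\frac1{k-1}+2\sum_{j=k}^{k_0}\tau_j\ln j+2\tau_{k_0}\ln d .
\end{equation}
We have $\|\tau_j\|_p\le(\av{\tau_j})^{1/p}$. If $\epsilon\ln\ln d\to0$, the last term therefore
tends to zero in every $L^p$ by Eq.~\eqref{eq:tail}, and
\begin{equation}\label{eq:T}
\limsup\|T_k\|_p\le\frac1{k-1}+2e^{Cx}\sum_{j\ge k}e^{-xj/(40p)}\ln j .
\end{equation}
The right side tends to zero as $k\to\infty$, and $S_1-T_k$ is a continuous function of finitely
many eigenvalues. So $S_1$ converges jointly with the other variables. Finally
$0\le S_n\le S_1\le1+T_2$, so the entropies are bounded in every $L^p$ and their moments converge.

\subsection{Measurement processes}\label{sec:br}

Consider a Haar unitary $U$ followed by a measurement with finitely many nonzero Kraus operators
$A_\alpha$. This is a BR model with $m=A_\alpha U$, where $\alpha$ is uniform before reweighting.

In any BR model, write $m_i=\sqrt{c_i}\,\hat m_i$ with $\tr\hat m_i^\dag\hat m_i=d$. The Born
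weight is proportional to $Z\prod_ic_i$, where $Z$ is built from the $\hat m_i$. Absorb each $c_i$
into the law of its own step. The steps are then still independent and invariant, and they have the
Born-weighted law used in Eq.~\eqref{eq:qeps}. With respect to this law,
\begin{equation}\label{eq:tilt}
\av{f(\rho)}|_{\rm BR}=\av{Zf(\rho)} .
\end{equation}
We have shown that $Z$ converges jointly with the eigenvalues and entropies, and that it is bounded
in $L^2$. Hence $Zf$ is uniformly integrable when $f$ is bounded, and also, under the condition in
(b), when $f$ is a product of entropies. The BR limit is thus the IRM limit reweighted by $Z$. This
completes the proof of Theorem~\ref{thm:univ}.

\section{Computation of scaling functions}

By Theorem~\ref{thm:univ}, we may prove Theorem~\ref{thm:scaling} in any convenient model. We choose
one whose spectrum is that of the exponential of a Gaussian matrix. The averages we need are then
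Gaussian integrals, and the fluctuations are controlled by Gaussian concentration.

\subsection{A solvable model}

In dimension $R$, let $M$ solve the It\^o equation $\dd M=(\dd B-\frac R4\dd x)M$ with $M(0)=1$. The
entries of $B$ are independent complex Brownian motions with $\av{|B_{ij}(x)|^2}=x/2$. It is known
(Ref.~\cite{JO}, Cor.~3.3; see also Ref.~\cite{Ahn}, Sec.~2) that the logarithms $w_i$ of the
eigenvalues of $MM^\dag$ have density proportional to
\begin{equation}\label{eq:density}
\Pi(w)\,\det[e^{\ell_jw_i}]\,\prod_{i=1}^Re^{-w_i^2/2x},\qquad
\ell_j=\tfrac12-j,\qquad\Pi(w)=\prod_{i<j}(w_i-w_j).
\end{equation}
By the Harish-Chandra--Itzykson--Zuber formula~\cite{IZ}, this is the eigenvalue density of
\begin{equation}\label{eq:H}
H=\sqrt x\,H_0+x\operatorname{diag}(\ell_1,\ldots,\ell_R),
\end{equation}
where $H_0$ is Hermitian with density proportional to $e^{-\tr H_0^2/2}$.

To apply Theorem~\ref{thm:univ}, cut $[0,x]$ into $t$ intervals of length $\delta=x/t$. The
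increments $m_i$ are independent, identically distributed and invariant. At fixed $R$ we have
$m=1+B(\delta)+O(\delta)$ in every $L^p$. Since $v$ is bounded and vanishes to second order at
$m=1$, it follows that $\av v\sim(1-R^{-2})\delta$ and $\epsilon=O(\sqrt\delta)$. Choosing $t=t(R)$
large enough therefore meets all the conditions of the theorem as $R\to\infty$.

The scalars $c_i=\tr m_i^\dag m_i/R$ have mean one and variance $\delta/R+o(\delta)$. For $t(R)$
large enough their product tends to one in $L^2$, so we need not divide it out. From now on we set
\begin{equation}
y_i=e^{w_i}/R,\qquad Y_n=\sum_iy_i^n,\qquad Z=Y_1 .
\end{equation}
This $Z$ is also bounded in $L^2$, by Eq.~\eqref{eq:two} below, so it can be used in the limit of
Eq.~\eqref{eq:tilt}. We always take $R\to\infty$ first. An estimate $O(x^a)$ means a bound $Cx^a$
valid for small $x$ and all $R\ge R_0(x)$.

\subsection{Exact averages}

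The Gaussian average of $\Pi(w+x\sigma)$ is an antisymmetric polynomial in $\sigma$ of degree at
most $\deg\Pi$, hence a multiple of $\Pi(\sigma)$. Completing the square in
Eq.~\eqref{eq:density} therefore gives
\begin{equation}\label{eq:spherical}
\av{\left(\frac{\det[e^{\sigma_jw_i}]}{\det[e^{\ell_jw_i}]}\right)}
=\frac{\Pi(\sigma)}{\Pi(\ell)}\exp\Big[\frac x2\sum_j(\sigma_j^2-\ell_j^2)\Big],
\qquad\sigma\in\mathbb C^R .
\end{equation}

Take $\sigma=\ell+\lambda$, with $\lambda$ a partition of $N$. The ratio of determinants is then
$R^Ns_\lambda(y)$, where $s_\lambda$ is the Schur polynomial. We use two standard
facts~\cite{Macdonald}: $R^{-N}\Pi(\sigma)/\Pi(\ell)\to f^\lambda/N!$, and
$\prod_iY_{\mu_i}=\sum_\lambda\chi^\lambda_\mu s_\lambda(y)$ for $\mu\vdash N$. Here $\chi^\lambda$
is the irreducible character of the symmetric group and $f^\lambda$ is its dimension. They give
\begin{equation}\label{eq:kink}
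\av{\prod_iY_{\mu_i}}\to\frac1{N!}\sum_{\lambda\vdash N}f^\lambda\chi^\lambda_\mu\,e^{x\nu_\lambda},
\qquad\nu_\lambda=\frac12\sum_j\lambda_j(\lambda_j+1-2j).
\end{equation}
The right side is the kink partition function of Ref.~\cite{DLNZ}.

Eq.~\eqref{eq:spherical} also gives noninteger powers directly. As in Ref.~\cite{Ahn}, multiplying
the determinant by $\sum_ie^{nw_i}$ shifts each $\sigma_j$ by $n$ in turn, so
\begin{equation}\label{eq:shift}
\frac{\av{Y_ns_\lambda}}{\av{s_\lambda}}
=R^{-n}\sum_je^{xn(\sigma_j+n/2)}\prod_{i\ne j}\frac{\sigma_j+n-\sigma_i}{\sigma_j-\sigma_i}.
\end{equation}

For $R\ge N$, the numbers $\sigma_j$ form the progression $z_j=N-\frac12-j$, $0\le j<R+N$, with $N$
of its first $2N$ points removed. Let $h$ and $g$ be the monic polynomials whose roots are,
respectively, the removed and the retained points among these $2N$. Then
$(gh)(z_j+n)=\prod_{i=0}^{2N-1}(n+i-j)$. The product in Eq.~\eqref{eq:shift}, at the point $z_j$,
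equals
\[
(-1)^j\binom{n-1}j\frac{h(z_j)}{h(z_j+n)}\,Q_j
=(-1)^j\binom{n+2N-1}j\frac{\Gamma(n)}{\Gamma(n+2N)}\,h(z_j)\,g(z_j+n)\,Q_j ,
\]
where $Q_j=\prod_{k=1}^{R+N-1-j}(1+n/k)$; integer $n$ is covered by continuity. The right side
vanishes at the removed points, so we may sum over all $j$.

For $\operatorname{Re}n>0$, the factor $R^{-n}Q_j$ is bounded and tends to $1/\Gamma(n+1)$, while
$e^{xnz_j}$ decays geometrically in $j$. Dominated convergence and the binomial series give, locally
uniformly in $n$,
\begin{equation}\label{eq:master}
\frac{\av{Y_ns_\lambda}}{\av{s_\lambda}}\to
\frac{h(\partial_\beta-\frac n2)\,g(\partial_\beta+\frac n2)}{n\,\Gamma(n+2N)}
\Big(2\sinh\frac\beta2\Big)^{n+2N-1}\bigg|_{\beta=nx}.
\end{equation}
For $N=0$ we have $g=h=1$. For $N=1$ we have $g(z)=z-\frac12$ and $h(z)=z+\frac12$. Writing
$\varsigma=2\sinh(nx/2)$, these two cases read
\begin{equation}\label{eq:two}
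\av{Y_n}\to\frac{\varsigma^{n-1}}{\Gamma(n+1)},\qquad
\av{ZY_n}\to\frac{\varsigma^{n-1}}{\Gamma(n+1)}\Big(1+\frac{\varsigma^2}{n+1}\Big).
\end{equation}

\subsection{The leading order and the difference between the classes}\label{sec:leading}

Set $\hat Y_n=\Gamma(n+1)(nx)^{1-n}Y_n$ and $D=\partial_n\hat Y_n|_{n=1}$. The remainders in
Eq.~\eqref{eq:smallx} are then exactly
\begin{equation}\label{eq:Delta}
\Delta_n=\frac{n\ln Z-\ln\hat Y_n}{n-1},\qquad\Delta_1=\ln Z-\frac DZ .
\end{equation}
Eq.~\eqref{eq:two} gives, locally uniformly in $\operatorname{Re}n>0$,
\begin{equation}\label{eq:low}
\av{\hat Y_n}=1+\frac{n^2(n-1)}{24}x^2+O(x^4),\qquad
\av{(Z-1)\hat Y_n}=\frac{n^2}{n+1}x^2+O(x^4).
\end{equation}

For a smooth function of a standard Gaussian vector, $\|f-\av f\|_p\le C_p\|\,|\nabla f|\,\|_p$,
with $C_p$ independent of the dimension~\cite{Pisier}. Applied to $Y_n=R^{-n}\tr e^{nH}$ as a
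function of $H_0$, this reads
\[
\|Y_n-\av{Y_n}\|_{2p}\le C_p|n|\sqrt x\,\|Y_{2\operatorname{Re}n}\|_p^{1/2}.
\]
Suppose that $\|Y_n\|_p=O(x^{n-1})$ for all real $n>0$; for $p=1$ this is Eq.~\eqref{eq:low}. Then
the right side is $O(x^{\operatorname{Re}n})$, and the supposition also holds for $2p$. By
induction, for every $p$,
\begin{equation}\label{eq:conc}
\|\hat Y_n-1\|_p=O(x),\qquad\|D\|_p=O(x).
\end{equation}
The second bound follows from the first by Cauchy's formula on the circle $|n-1|=1/2$.

Thus the probability that $|Z-1|$, $|\hat Y_n-1|$ or $|D|$ exceeds $1/2$ is smaller than any power
of $x$. Eq.~\eqref{eq:T} gives $\|\Delta_n\|_p=O(x^{-2})$, so by Cauchy--Schwarz this event
contributes less than any power of $x$ to a moment. Off this event we may Taylor expand
Eq.~\eqref{eq:Delta}. For $N=0$ (IRM) or $N=1$ (BR), and all positive integers $r$ and $J$, we get
\begin{equation}\label{eq:taylor}
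\av{Z^N\Delta_n^r}=\av{\mathcal T_J[Z^N\Delta_n^r]}+O(x^{J+1}).
\end{equation}
Here $\mathcal T_J$ is the Taylor polynomial of degree $J$ in $(Z-1,\hat Y_n-1)$, or in $(Z-1,D)$
when $n=1$.

With $J=1$, Eqs.~\eqref{eq:low} and \eqref{eq:taylor} show that the first two moments of $\Delta_n$
are $O(x^2)$ in both classes. With $J=2$, the difference of the means is
\[
\av{(Z-1)\Delta_n}=\frac1{n-1}\Big(\frac n2-\frac{n^2}{n+1}\Big)x^2+O(x^3)
=-\frac{n\,x^2}{2(n+1)}+O(x^3).
\]
For $n=1$ it is $\av{(Z-1)^2}-\av{(Z-1)D}+O(x^3)=(\frac12-\frac34)x^2+O(x^3)$. This proves
Theorem~\ref{thm:scaling}(a).

\subsection{Small-$x$ expansions to all orders}\label{sec:series}

The replica series are defined as follows. For integers $k\ge0$ and $N\ge nk$, expand
$\av{Z^{N-nk}\hat Y_n^k}$ in powers of $x$ using Eq.~\eqref{eq:kink}. Interpolate each coefficient
by a polynomial in $N$ and $k$. Then set $N=0$ or $1$, and read the result as the generating
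function of the moments of $(1-n)\Delta_n$.

The binomial theorem justifies this prescription. We have
\begin{equation}\label{eq:binomial}
\av{Z^{N-nk}\hat Y_n^k}=\sum_{a,b\ge0}\binom{N-nk}a\binom kb\,C_{ab}(n),\qquad
C_{ab}(n)=\av{(Z-1)^a(\hat Y_n-1)^b},
\end{equation}
and $C_{ab}(n)=O(x^{a+b})$ by Eq.~\eqref{eq:conc}. Only the terms with $a+b\le J$ contribute up to
order $x^J$, so the coefficients are indeed polynomials in $N$ and $k$. Apply $\partial_k^r$ at
$k=0$ to these terms. The result is the average of
$\mathcal T_J[Z^N(\ln\hat Y_n-n\ln Z)^r]$. By Eq.~\eqref{eq:taylor}, this is the $r$th moment of
$(1-n)\Delta_n$, up to $O(x^{J+1})$.

For the mean of $\Delta_1$, Eq.~\eqref{eq:taylor} involves only $\av{Z^a}$ and $\av{Z^aD}$. Both are
given in closed form by Eqs.~\eqref{eq:kink} and \eqref{eq:master}, since
$Z^a=\sum_{\lambda\vdash a}f^\lambda s_\lambda$. This yields the full asymptotic series with no
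interpolation in $n$. In App.~\ref{app:index} we check that it agrees with the interpolated series
of Ref.~\cite{DLNZ}, which completes Theorem~\ref{thm:scaling}(b).

For example, Eq.~\eqref{eq:kink} gives
$\av{Y_2^2}\to(\cosh6x-3\cosh2x+2)/12$. Together with Eq.~\eqref{eq:low}, this yields
\begin{equation}
\av{\Delta_1}|_{\rm IRM}\sim\tfrac{11}{24}x^2,\qquad
\av{\Delta_1}|_{\rm BR}\sim\tfrac5{24}x^2,\qquad
\av{\Delta_2}|_{\rm IRM}\sim\tfrac43x^2,\qquad
\av{\Delta_2}|_{\rm BR}\sim x^2 ,
\end{equation}
and the variance of $S_2$ is asymptotic to $\frac23x^2$ in both classes.

\subsection{Von Neumann entropy for Born-rule dynamics}

The identity $ZS_1=Z\ln Z-\partial_nY_n|_{n=1}$ and Eq.~\eqref{eq:two} give, in the limit,
\[
\av{S_1}|_{\rm BR}=\av{Z\ln Z}-\ln\Big(2\sinh\frac x2\Big)+1-\gamma .
\]
For $y>0$ we have
\[
y\ln y-y+1=\int_0^\infty\frac{e^{-uy}-e^{-u}+u(y-1)e^{-u}}{u^2}\,\dd u ,
\]
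since both sides have second derivative $1/y$ and vanish to second order at $y=1$. The integrand is
nonnegative, so we may average it at $y=Z$. As $\av Z=1$, this gives Eq.~\eqref{eq:vN} with
$G(u,x)=\lim_R\av{e^{-uZ}}$.

To identify $G$ with the determinant, we use two known facts about a Haar unitary $U$ of size $R$.
First, if $\tr AA^\dag=R$, then $\operatorname{Re}\tr UA$ is within $C/R$ in total variation of a
centered Gaussian of variance $1/2$ (Ref.~\cite{Meckes}, Thm.~6). Hence
\begin{equation}
G_R:=\av{\E_U\exp(2i\sqrt u\operatorname{Re}\tr UM)}=\av{e^{-uZ}}+O(1/R).
\end{equation}
Second, if $z_1,\ldots,z_R$ are the eigenvalues of $AA^\dag$, the Br\'ezin--Gross--Witten integral
is~\cite{SW}
\begin{equation}\label{eq:BGW}
\E_U\exp(2i\operatorname{Re}\tr UA)=\frac{\det[j!\,z_i^{j/2}J_j(2\sqrt{z_i})]}{\det[z_i^j]},
\qquad0\le j<R .
\end{equation}

Take $A=\sqrt uM$, and shift all the $w_i$ by $x(R-\frac12)$, so that $z_i=\tilde ue^{w_i}$. The
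density \eqref{eq:density} becomes proportional to $\Pi(w)\det[z_i^j]\prod_i\varphi(w_i)$, where
$\varphi$ is the centered Gaussian density of variance $x$. Its second factor cancels the
denominator of Eq.~\eqref{eq:BGW}.

Let $\mathcal D_k=z^k\partial_z^k=\partial_w(\partial_w-1)\cdots(\partial_w-k+1)$. Its adjoint sends
$\varphi$ to $\varphi$ times a polynomial of degree $k$. So $\Pi(w)\prod_i\varphi(w_i)$ is
proportional to $\det[\mathcal D_k^*\varphi(w_i)]$. Andr\'eief's identity (the integral form of
Cauchy--Binet) and integration by parts give
\begin{equation}
G_R=\frac{\det\big[j!\int\varphi\,\mathcal D_k\big(z^{j/2}J_j(2\sqrt z)\big)\dd w\big]}
{\det\big[\int\varphi\,\mathcal D_kz^j\,\dd w\big]}
=\frac{\det\big[\int\varphi\,z^{(j+k)/2}J_{j-k}(2\sqrt z)\,\dd w\big]}
{\prod_j\tilde u^je^{xj^2/2}} .
\end{equation}
In the numerator we used $\partial_z[z^{j/2}J_j(2\sqrt z)]=z^{(j-1)/2}J_{j-1}(2\sqrt z)$. The matrix
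in the denominator is triangular.

Finally, shift $w$ by $(j+k)x/2$ in each entry, and share the denominator equally between rows and
columns. This gives $G_R=\det(I_{jk})$ and proves Theorem~\ref{thm:scaling}(c). The entries in
Ref.~\cite{DLNZ} are $i^{j-k}I_{jk}$, which have the same determinant. Their cutoff $R$ on the
number of rows of a Young diagram is thus the dimension of the Brownian model.

\section{Conclusions and future extensions}

For invariant timesteps, universal purification is a central limit theorem in which the mean excess
purity plays the role of the variance. The two classes come from a single limit law for $(Z,\rho)$,
taken with or without the weight $Z$. The replica series are Taylor expansions of the entropies
about their deterministic small-$x$ values.

{\bf Local circuits:} Ref.~\cite{DLNZ} also proposes, by a coarse-graining argument presented there
as heuristic, that the same functions describe spatially local circuits in the entangling phase. We
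have not proved this. A block of such a circuit is not invariant, so Sec.~\ref{sec:irm} does not
apply to it.

{\bf Real matrices:} Gelfand's trick also applies to the orthogonal group. We expect
Sec.~\ref{sec:univ} to carry over with changed constants, which would prove universality for the
classes of Ref.~\cite{real}.

\appendix

\section{The conditions in Theorem~\ref{thm:univ}}\label{app:conditions}

We first check the three invariant examples of Ref.~\cite{DLNZ}, for $\mathcal V$ qubits with
$d=2^{\mathcal V}$ and fixed $0<s<1$.
\begin{itemize}
\item For Ginibre matrices, $\av{\mathcal P}\sim2/d$ and $\av{e^{-2S_3}}\sim5/d^2$, so $q\sim d$.
\item For projectors of rank $q_s=2^{s\mathcal V}$ or $q_s=d/2$, we have $1/q=1/q_s-1/d$ and
$\epsilon=q^{-1/2}$.
\item If each qubit is projected with probability $1-s$, then
$1/q\sim\av{\mathcal P}=(1-s/2)^{\mathcal V}$ and $\av{e^{-2S_3}}=(1-3s/4)^{\mathcal V}$.
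\end{itemize}
In each case $\epsilon$ is exponentially small in $\mathcal V$, directly or by
Eq.~\eqref{eq:criterion}. Part (b) needs only $\epsilon\ln\mathcal V\to0$.

Next we give two IRM models that satisfy the criterion of Ref.~\cite{DLNZ} but violate the
conclusions of part (b).

For the first, take $m^\dag m=(1-\eta)+\eta d\,|\psi\rangle\langle\psi|$, with $\psi$ a uniformly
random unit vector and $\eta=2x/\ln\ln d$. One step has $e^{-2S_3}\sim\eta^3$,
$\mathcal P\sim1/q\sim\eta^2$ and $\epsilon\sim\eta$. The matrix $M^\dag M-(1-\eta)^t$ has rank at
most $t$. So at least $d-t$ eigenvalues of $\rho$ equal $(1-\eta)^t/(dZ)$, where
$(1-\eta)^t=(\ln d)^{-1/2+o(1)}$. Since $\ln Z$ is tight, these eigenvalues contribute
$(\ln d)^{1/2+o(1)}$ to $S_1$ in probability. Thus $S_1$ diverges, although $\epsilon\ln\ln d$ stays
bounded.

For the second, let each step be a Haar unitary, followed with probability $1/2$ by a projector of
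rank $r$, where $r\to\infty$ and $r=o(\ln\ln d)$. Then $1/q\sim\av{\mathcal P}\sim1/(2r)$ and
$\av{e^{-2S_3}}\sim1/(2r^2)$. With probability $2^{-t}$ no projector is applied, so
$\av{S_2}\ge2^{-t}\ln d\to\infty$.

\section{Interpolation in the R\'enyi index}\label{app:index}

The series of Ref.~\cite{DLNZ} for the mean of $\Delta_1$ is obtained by continuing the Taylor
coefficients of Eq.~\eqref{eq:binomial} rationally in $n$, and applying $-\partial_n\partial_k$ at
$k=0$, $n=1$. We check that this is the series found in Sec.~\ref{sec:series}.

By Frobenius' formula, Eq.~\eqref{eq:kink} is the exponential generating function for
factorizations of a permutation of type $\mu$ into transpositions. Its cumulants count the
transitive factorizations. The polynomiality of Hurwitz numbers~\cite{ELSV}, which we use only
here, then states that for positive integers $n_i$ the joint cumulant of
$\hat Y_{n_1},\ldots,\hat Y_{n_r}$ is
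\[
\prod_in_i^2\,\sum_{g\ge0}x^{2r+2g-2}P_{g,r}(n_1,\ldots,n_r).
\]
The $P_{g,r}$ are symmetric polynomials, except for $P_{0,1}=n_1^{-2}$ and
$P_{0,2}=(n_1+n_2)^{-1}$. So each Taylor coefficient of $\av{\prod_i(\hat Y_{n_i}-1)}$ is a
symmetric rational function that is regular at $(1,\ldots,1)$.

By the chain rule, the rational continuations satisfy $\partial_nC_{ab}=b\,\partial_nC_{a+b-1,1}$
at $n=1$ for $b\ge1$. By Eq.~\eqref{eq:master}, the true function $C_{a+b-1,1}(n)$ already has
Taylor coefficients that are rational in $n$, so it equals its continuation. Hence
$\partial_nC_{ab}|_{n=1}=b\,\av{(Z-1)^{a+b-1}D}$, which is the result of differentiating under the
average. Applying $-\partial_n\partial_k$ to the terms of Eq.~\eqref{eq:binomial} with $a+b\le J$
therefore gives $\av{\mathcal T_J[Z^N(\ln Z-D/Z)]}$, as required by Eq.~\eqref{eq:taylor}.

\end{document}
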